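# Strict Identification of Discrete Latent Hierarchical Models without Pure Children or Rank Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2024) model concepts as discrete latent variables in a hierarchical causal graph. Their identification theorem requires pure children, forbids triangles and restricts colliders. We replace these requirements by a count of children that does not grow with the size or depth of the graph, and we identify the cardinalities and the full joint distribution along with the graph. No rank or genericity assumption is used.

For multi-level graphs in which no set of children contains another, $O(R\log^2R)$ children per latent variable suffice at every non-degenerate parameter, where $R$ bounds the number of parent configurations of a variable. This is optimal up to logarithmic factors. For arbitrary DAGs of bounded in-degree and latent cardinality, a constant number of children suffices under faithfulness, small overlap of Markov blankets and a local distinctness condition. We also show that the theorem of Kong et al. fails as stated, so some additional hypothesis is unavoidable.

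## 1 Introduction

A hierarchy of discrete latent variables is a natural model of concepts: abstract concepts generate concrete ones, and these generate the data. Kong et al. [1] proposed this model and asked when the data determine it. Their main theorem states that the graph of every non-degenerate, faithful model is identified up to Markov equivalence and a merging operation. It requires that each latent variable has pure children with enough states, that no latent variable lies in a triangle, and that colliders obey a counting condition.

The later results we know of retain pure children, hold only for generic parameters, or restrict the form of the probability tables (Section 2). A generic guarantee can miss models of interest. For instance, using one table for many variables already places a model in a null set. This leaves the following question:

> *Can a constant number of children per concept, pure or not, identify a discrete hierarchy without rank or genericity assumptions?*

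We show that it can. The difficulty is that the latent variables produce exponentially many mixture components, while each child sees only a few of these variables. No small group of children need determine its own parents. We reduce the linear independence of the components to the existence of a constraint system with a unique solution, and we construct that system with the Lovász local lemma. For general DAGs, we then show that any two models of the same data must share a latent variable, and we iterate.

Our contributions are as follows.

- We identify a layer of discrete concepts from children of arbitrary type, assuming about each child's table only that its columns are distinct (Theorem 4.4). This identifies multi-level models of unknown depth, widths and cardinalities with a nearly optimal number of children (Theorem 4.5, Proposition 5.2).
- We identify discrete hierarchical models on general DAGs (Theorem 4.8). Triangles, colliders, edges that skip levels and observed non-leaf variables are allowed. The whole joint distribution is recovered, and no merging operation is needed.
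- We give two different trees that meet all the conditions of [1] and have the same observed distribution (Proposition 5.1). Our hypotheses are therefore not implied by those of [1], and they could not be.

## 2 Related Work

**Latent hierarchical models.** Kong et al. [1] adapt the rank-based search of Dong et al. [2] from linear to discrete models. A later version of this approach assumes rank faithfulness [3]. For multi-level models with binary latent variables, strict identification, meaning identification at every admissible parameter, is known when each latent variable has several pure children [4, 5, 6]. Lee and Gu [5] remove purity for generic parameters.

**Latent variable identification.** For a single measured layer, Kivva et al. [7] assume a mixture oracle, and Chen et al. [8] assume three pure children and full-rank tables. The closest strict result is that of Lee and Gu [9]. It treats binary latent variables whose measurement graph contains two triangular blocks, each of which starts with a pure child. Zhang, Wang and Gu [10] dispense with pure children for generic parameters. Lin and Xu [11] do so for Boolean mechanisms, where latent probabilities are in general identified only in groups.

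**Techniques.** The use of Kruskal's theorem [12] for latent structure follows Allman, Matias and Rhodes [13]. For one latent variable with $k$ states, $2k-1$ separated children are the sharp requirement [14, 15], and Gordon and Schulman [16] study the associated linear independence problem. Treating a whole layer as one variable makes this count exponential.

Randomly chosen forbidden patterns give unsatisfiable instances in single-conflict colouring [17]. We need instances with exactly one solution. Gordon et al. [18] condition on Markov blankets to reduce a Bayesian network with one global latent variable to mixtures of products. We use that reduction with many latent variables and two unknown graphs. Lemma A4 draws on characteristic imsets [19] and parametrizing sets [20].

## 3 Discrete Hierarchical Models

Every discrete variable $v$ has a finite state space $\Omega_v$ with $|\Omega_v|\ge2$. We write $\Omega_A=\prod_{v\in A}\Omega_v$.

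**Data-generating process.** A *flat model* consists of a finite set $H$ of discrete latent variables with an arbitrary joint law $w$, and a finite set $I$ of observed children. The children take values in arbitrary measurable spaces and are independent given $H$. Child $x$ has a parent set $N(x)\subseteq H$ and a law $q_x(\cdot\mid h)$ that depends only on $h_{N(x)}$. The observed law is
$$\sum_{h\in\Omega_H}w(h)\bigotimes_{x\in I}q_x(\cdot\mid h).\tag{1}$$
We write $I(u)=\{x:u\in N(x)\}$ for the children of $u$. A child is *pure* if it has one parent. In the terminology of [1], $H$ holds the bottom-level concepts and $I$ holds the coordinates of the data.

**Discrete hierarchical models.** A *hierarchical model* is a DAG $\mathcal G$ on discrete variables $V=D\cup Z$, with a law $P=\prod_vP(v\mid\mathrm{Pa}(v))$. The variables in $D$ are observed, or have been recovered from the data. Those in $Z$ are latent. We write $\mathrm{Ch}(v)$ for the children of $v$ and $\mathrm{fa}(v)=\{v\}\cup\mathrm{Pa}(v)$ for its *family*. The *Markov blanket* $\mathrm{bl}(v)$ consists of the other variables that share a family with $v$.

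The model is *multi-level* if $V$ is partitioned into $V_0=D,V_1,\dots,V_L$ and every edge goes from some $V_l$ to $V_{l-1}$. In this case $V_0$ may take values in arbitrary measurable spaces.

**Objectives.** Two models are *equivalent* if a bijection between their latent variables, together with bijections between the corresponding state spaces, carries one joint law to the other and one graph to a Markov equivalent of the other. We seek conditions under which any two models that satisfy them and have the same observed law are equivalent. Neither the number of latent variables nor their cardinalities are given.

## 4 Identification of Discrete Latent Hierarchical Models

Section 4.2 treats one layer and Section 4.3 treats hierarchies. Throughout, let
$$m(R,\Delta)=\lceil15\,\Delta R\ln(6\Delta R)\rceil .$$

### 4.1 General Conditions for Discrete Latent Models

**Condition 4.1 (General Conditions).**

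(i) [Non-degeneracy] Every joint state of the discrete variables ($H$ in a flat model) has positive probability. For each variable, distinct configurations of its parents give distinct conditional laws.

(ii) [Faithfulness] Every conditional independence of $P$ is a d-separation of $\mathcal G$.

**Discussion.** Both conditions are assumed in [1]. Neither implies that a table has full column rank: a binary child with five parents can satisfy them. Theorems 4.4 and 4.5 use only (i).

### 4.2 Discrete Component Identification

**Remarks on the problem.** Kruskal's theorem identifies the terms of (1) once two groups of children have linearly independent conditional laws. This independence is usually obtained from pure children, from a triangular ordering, or from genericity.

**High-level description of our approach.** Two distinct probability vectors are linearly independent. A linear functional on one child can therefore annihilate one chosen configuration of its parents and retain another. In this sense each child can enforce one constraint. If the constraints leave exactly one joint state, the product of the functionals picks out one term of (1).

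**Definition 4.2 (Isolating Sets).** Fix $h^*\in\Omega_H$. A set $A\subseteq I$ is *isolating* if each $x\in A$ can be assigned at most one *forbidden pattern* $s_x\in\Omega_{N(x)}\setminus\{h^*_{N(x)}\}$ so that every $h\ne h^*$ has $h_{N(x)}=s_x$ for some $x\in A$.

Permuting the states of each variable shows that the definition does not depend on $h^*$.

**Condition 4.3 (Discrete Component Conditions).**

(i) [Non-Subset Children] $I(u)\not\subseteq I(v)$ for all distinct $u,v\in H$.

(ii) [Isolation] $I$ has a partition $I_1,I_2,I_3$ such that $I_1$ and $I_2$ are isolating and every $u\in H$ has a child in $I_3$.

**Discussion on the conditions.** Part (i) is the condition used in [1, 7]. Part (ii) contains the familiar designs.

- If every latent variable with $k$ states has $k-1$ pure children, these children form an isolating set. So $2k-1$ pure children suffice.
- A triangular block of [9] is isolating. Its $j$-th child forbids the pattern that differs from $h^*$ only at the $j$-th binary variable, and any $h\ne h^*$ is excluded at its first differing coordinate.

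**Example.** Place binary latent variables on the vertices of a simple 7-regular bipartite graph, and one child on each edge. No child is pure. The edges split into two cubic spanning subgraphs and a perfect matching.

Each cubic subgraph is isolating. Take $h^*=0$. Every component contains a cycle with a chord, found at the end of a longest path. Forbid $(1,0)$ along the oriented cycle and $(1,1)$ on the chord, which forces the cycle to zero. Then forbid $(0,1)$ along a forest growing outward from the cycle.

Thus seven children suffice. If the girth is $g$, any $j$ binary children with $1\le j<g$ have more than $j$ parents, so their joint table cannot have full column rank.

**Theorem 4.4 (Discrete Component Identification).**

*(a) Suppose two non-degenerate flat models satisfy Condition 4.3 and have the same observed law. Then there is a bijection $u\mapsto u'$ between their latent variables with $I(u)=I'(u')$, and there are bijections $\Omega_u\to\Omega_{u'}$ that carry $w$ to $w'$ and every $q_x$ to $q'_x$.*

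*(b) Condition 4.3(ii) holds whenever every child has at most $\Delta$ parents, with at most $R$ joint states, and every latent variable has at least $m(R,\Delta)$ children.*

**Proof sketch.** Isolation gives linear independence, Kruskal's theorem gives the joint states, and the non-subset condition separates the variables. For (b), we choose the forbidden patterns at random. It suffices to exclude the states that differ from $h^*$ on a connected set, and the local lemma does so with a bound independent of $|H|$. Appendix A1 gives the proof.

### 4.3 Hierarchical Model Identification

Theorem 4.4 places no restriction on $w$ beyond positivity, so it can be iterated.

**Theorem 4.5 (Multi-Level Identification).** *Consider non-degenerate multi-level models in which each bipartite graph $V_l\to V_{l-1}$ satisfies Condition 4.3. Two such models with the same observed law are equivalent, and their graphs agree exactly after relabeling.*

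*In particular, this holds if no latent variable's children are contained in another's, every variable has at most $\Delta$ parents with at most $R$ joint states, and every latent variable has at least $m(R,\Delta)$ children.*

*Proof.* Put $V_l=\emptyset$ above the top level of each model. For every $l\ge1$, the law of $V_{l-1}$ is that of a non-degenerate flat model with latent set $V_l$. Condition 4.3 holds vacuously when $V_l$ is empty. Apply Theorem 4.4 for $l=1,2,\dots$ in turn. ∎

We may take $\Delta\le\log_2R$, so $O(R\log^2R)$ children suffice.

**Remarks on the problem.** In a general DAG, the children of a latent variable may have children of their own. Two candidate graphs need not share levels or even a topological order. Moreover, once a latent variable is recovered, its many children create dense dependence among the known variables.

**High-level description of our approach.** We compare two models directly. Faithfulness lets us cancel nearly all factors that involve only known variables. A counting argument then finds one set of variables that forms a flat model in both graphs when the other known variables are held fixed. Theorem 4.4 matches a latent variable of one model with a latent variable of the other.

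**Definition 4.6 (Responsiveness and Overlap).** A variable $v$ is *responsive* if
$$P(v\mid\mathrm{bl}(v)=a)\ne P(v\mid\mathrm{bl}(v)=\tilde a)$$
whenever $a$ and $\tilde a$ are distinct configurations that agree on $\mathrm{Ch}(v)$. The *overlap* of a latent variable $z$ is $\lambda(z)=\max_{v\ne z}|\mathrm{bl}(z)\cap\mathrm{bl}(v)|$.

**Condition 4.7 (Discrete Hierarchical Model Conditions).** Fix $K\ge2$ and $\Delta\ge1$. Put $\delta=\Delta+1$ and $m_*=m(K^{\delta^2},\delta^2)$.

(i) [Sparsity] Every variable has at most $\Delta$ parents. Every latent variable has at most $K$ states.

(ii) [Many Children] Every latent variable $z$ has at least $200\,\delta^4(m_*+\lambda(z))$ children.

(iii) [Responsive Children] At most a fraction $1/(16\delta)$ of the children of each latent variable are not responsive.

**Discussion on the conditions.** The children in (ii) may be latent or observed. The overlap term is a quantitative form of the no-twins condition of [1].

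Every DAG satisfying (i), whatever its triangles and colliders, satisfies (ii) after enough leaves are attached to its latent variables. This is because pure leaves raise $\lambda(z)$ to at most $\max(\lambda(z),1)$. For $\Delta\ge2$ the new children need not be pure. Take disjoint copies of the DAG, choose a regular graph without 4-cycles on their latent variables, and give each edge a common child. The overlap stays bounded as the degree grows.

Responsiveness asks only that certain local conditional laws differ. It follows from non-degeneracy when the children of $v$ have no other parents, and in particular for leaves and in trees. On any DAG it holds for almost all tables (Appendix A3). Proposition 5.3 shows that (iii) cannot be dropped, however many children there are.

**Theorem 4.8 (Discrete Hierarchical Identification).** *Suppose two hierarchical models satisfy Conditions 4.1 and 4.7, with the same bounds $K$ and $\Delta$, and induce the same law on $D$. Then they are equivalent. Thus the law of $D$ determines the latent variables, their cardinalities and the joint law of $V$ up to relabeling, and it determines $\mathcal G$ up to Markov equivalence.*

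Markov equivalence is the best possible conclusion, since that ambiguity remains even when all of $V$ is observed. If $D$ is itself measured through a flat model, Theorem 4.4 first supplies its law.

**Proof sketch.** Latent variables have many children and few parents, so most of their outgoing edges end at known variables. After the cancellation, these variables interact through a graph of bounded average degree. We take a large independent set in that graph and prune it until every latent variable touching it does so many times. Theorem 4.4 applies for each value of the other known variables. Small overlap and responsiveness make the resulting matching of states independent of that value. Appendix A2 gives the proof.

## 5 Counterexamples

The proofs are in Appendix A3. The first example shows that counting the *states* of the children, as in [1], does not suffice.

**Proposition 5.1.** *There are two latent trees on observed variables $d_1,\dots,d_4$, one with sibling pairs $\{d_1,d_2\},\{d_3,d_4\}$ and the other with sibling pairs $\{d_1,d_3\},\{d_2,d_4\}$, that have the same observed law. Both satisfy the hypotheses of the Discrete Hierarchical Identification theorem of [1], and its merging operation changes neither tree.*

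The example uses rank-deficient tables, which the stated hypotheses allow. It does not address variants that add rank faithfulness.

**Proposition 5.2.** *Let $K\ge2$ and $R=K^\Delta\ge8\Delta^2$. There are two inequivalent, non-degenerate multi-level models with the same observed law, in-degree at most $\Delta$, $K$-state latent variables and non-subset children, in which every latent variable has at least $\lfloor R/(4\Delta^2)\rfloor-1$ children.*

The count in Theorem 4.5 is therefore optimal up to factors polynomial in $\log R$.

**Proposition 5.3.** *For every $n$, the DAG with edges $z\to d_i$ $(1\le i\le n)$ and $d_1\to\cdots\to d_n$ carries two models that satisfy Condition 4.1 and have the same observed law, with $z$ binary in one and ternary in the other.*

Here $\lambda(z)\le2$, so Condition 4.7(i) and (ii) hold for large $n$.

## 6 Conclusion

A bounded number of children per concept can replace pure children, rank conditions and genericity in the identification of discrete hierarchies. It determines the probability tables as well as the graph.

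**Limitations:** The results concern the population distribution, and we give no efficient algorithm or sample bound. The constants are large. For general DAGs the count grows like $K^{(\Delta+1)^2}$, and we do not know whether an exponent linear in $\Delta$ suffices. General DAGs with few children per latent variable are not covered.

## A1 Proof for Theorem 4.4

We use two classical results.

**Theorem A1 (Kruskal [12], special case).** *Let $T=\sum_{i=1}^Ma_i\otimes b_i\otimes c_i$ with $M\ge2$. Suppose the $a_i$ are linearly independent, the $b_i$ are linearly independent, and any two of the $c_i$ are linearly independent. Then $T$ is not a sum of fewer than $M$ rank-one tensors, and every decomposition into $M$ rank-one tensors has the same terms up to order.*

**Theorem A2 (Lovász local lemma [21]).** *Consider finitely many events $B_i$, each determined by a subset of a family of independent random choices. Write $j\sim i$ if $j\ne i$ and the two subsets intersect. If there are $y_i\in(0,1)$ with $\Pr(B_i)\le y_i\prod_{j\sim i}(1-y_j)$ for all $i$, then with positive probability no $B_i$ occurs.*

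### Proof of part (a)

**Step 1: finite observations.** Each child has finitely many conditional laws in the two models together. Choose a finite measurable partition of its values on which any two distinct laws among these remain distinct. Equality after this coarsening implies equality before it. We may therefore treat all $q_x$ and $q'_x$ as probability vectors.

**Step 2: linear independence.** Let $A$ be isolating. Fix any $h^*$ and take forbidden patterns for it. If $x$ has a pattern $s_x$, non-degeneracy gives a linear functional $\ell_x$ with
$$\ell_x(q_x(\cdot\mid h^*))=1,\qquad\ell_x(q_x(\cdot\mid s_x))=0.$$
If $x$ has no pattern, let $\ell_x$ sum the coordinates. Then $\bigotimes_{x\in A}\ell_x$ maps $\bigotimes_{x\in A}q_x(\cdot\mid h)$ to $1$ for $h=h^*$ and to $0$ otherwise. Since $h^*$ was arbitrary, these $|\Omega_H|$ vectors are linearly independent.

**Step 3: joint states.** By symmetry assume $|\Omega_{H'}|\le|\Omega_H|$. If $H$ is empty, so is $H'$, and the claim is immediate. Otherwise regard (1) as a three-way tensor, using the partition $I_1,I_2,I_3$ of the first model.

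Step 2 applies to $I_1$ and $I_2$. The probability vectors on $I_3$ are pairwise distinct, since each latent variable has a child there. The second model decomposes the same tensor into $|\Omega_{H'}|$ rank-one terms. Theorem A1, followed by normalization and marginalization of each term, gives a bijection $\pi:\Omega_H\to\Omega_{H'}$ with
$$w(h)=w'(\pi h),\qquad q_x(\cdot\mid h)=q'_x(\cdot\mid\pi h)\quad(x\in I).$$

**Step 4: individual variables.** This step is known [7, 10], and we include a short proof. Put $h'=\pi h$. By non-degeneracy, $h_{N(x)}$ and $h'_{N'(x)}$ determine each other for every $x$.

A function on a product set that depends only on the coordinates in $S_1$, and also only on those in $S_2$, depends only on those in $S_1\cap S_2$. Hence $h_u$, as a function of $h'$, depends only on
$$S'(u)=\bigcap_{x\in I(u)}N'(x)=\{u'\in H':I'(u')\supseteq I(u)\}.$$
Since $h_u$ is not constant, there is some $u'\in S'(u)$. The same argument in the other direction gives $v\in H$ with $I(v)\supseteq I'(u')\supseteq I(u)$.

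Condition 4.3(i) forces $v=u$, so $I(u)=I'(u')$. Applied to the second model, it then gives $S'(u)=\{u'\}$. By symmetry, $u\mapsto u'$ is a bijection, and $h_u$ and $h'_{u'}$ determine each other. ∎

### Proof of part (b)

Ignore children without parents, write $\deg u=|I(u)|$, and fix $h^*$. Independently for each child $x$, choose a uniform colour in $\{1,2,3\}$ and a uniform pattern $s_x\ne h^*_{N(x)}$. Say that $x$ *excludes* $h$ if $h_{N(x)}=s_x$.

**Step 1: connected differences suffice.** Join two latent variables if they share a child. For $h\ne h^*$, let $U(h)$ be the set on which $h$ and $h^*$ differ. Call $h$ *connected* if $U(h)$ is connected.

Given any $h\ne h^*$, take a component $U_0$ of $U(h)$. Let $h^0$ equal $h$ on $U_0$ and $h^*$ elsewhere. A child that excludes $h^0$ has a parent in $U_0$, so it has no parent in any other component. It therefore excludes $h$ too. It is thus enough to exclude every connected $h$ in every colour.

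Let $E(h)=\bigcup_{u\in U(h)}I(u)$. For connected $h$ and a colour $j$, let $B_{j,h}$ be the event that no child of colour $j$ excludes $h$. This event is determined by the choices on $E(h)$. Each child in $E(h)$ has colour $j$ and excludes $h$ with probability at least $1/(3R)$. Therefore
$$\Pr(B_{j,h})\le y_h^2,\qquad y_h:=\exp\!\big(-|E(h)|/(6R)\big).\tag{2}$$

**Step 2: summing over connected sets.** Put
$$\eta=\frac1{36\Delta^2R},\qquad a_u=R\exp\!\Big(-\frac{\deg u}{6\Delta R}\Big).$$
Each latent variable has at most $R$ states, and $|E(h)|\ge\sum_{u\in U(h)}\deg u/\Delta$. Hence $\sum_{h:U(h)=U}y_h\le\prod_{u\in U}a_u$. The degree bound gives
$$a_u(1+\eta)^{\Delta\deg u}\le R\exp\!\Big(-\frac{5\deg u}{36\Delta R}\Big)\le\frac{R}{(6\Delta R)^2}=\eta.\tag{3}$$

For $u\in X\subseteq H$, let $T_X(u)$ be the sum of $\prod_{v\in U}a_v$ over connected sets $U$ with $u\in U\subseteq X$. Deleting $u$ from such a set leaves components that each contain a neighbour of $u$. Assigning each component to its first such neighbour, in a fixed order, gives
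$$T_X(u)\le a_u\prod_{v\in X\text{ adjacent to }u}\big(1+T_{X\setminus\{u\}}(v)\big).$$
The variable $u$ has at most $\Delta\deg u$ neighbours. Induction on $|X|$ using (3) yields $T_X(u)\le\eta$. Consequently, for every child $x$, the sum over the events that involve $x$ satisfies
$$\sum_{(j,h):\,x\in E(h)}y_h\le3\sum_{u\in N(x)}T_H(u)\le3\Delta\eta\le\frac1{12R}.\tag{4}$$

**Step 3: the local lemma.** By (4), every $y_h$ is at most $1/2$, so $1-y_h\ge e^{-2y_h}$. Summing (4) over $x\in E(h)$ gives
$$\prod_{(j',\tilde h)\sim(j,h)}(1-y_{\tilde h})\ge\exp\!\Big(-\frac{2|E(h)|}{12R}\Big)=y_h.$$
Together with (2), this verifies the hypothesis of Theorem A2. For some choice, all three colour classes are isolating. An isolating set contains a child of each $u$, because it excludes the states that differ from $h^*$ only at $u$. ∎

## A2 Proof for Theorem 4.8

Primes refer to the second model. Suppose that, after some relabeling, $V=O\cup U$ and $V'=O\cup U'$ are disjoint unions with $D\subseteq O$, and that the two laws of $O$ agree. Call the variables in $O$ *known*, and those in $U$ or $U'$ *hidden*. Initially $O=D$.

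**Lemma A3 (Matching One Variable).** *If $U$ or $U'$ is non-empty, there are $u\in U$, $u'\in U'$ and a bijection $\sigma:\Omega_u\to\Omega_{u'}$ such that $(O,\sigma(u))$ under $P$ has the same law as $(O,u')$ under $P'$.*

The lemma implies the theorem. Identify $u$ with $u'$, add it to $O$, and repeat. At the end $V=V'$ and $P=P'$. Both graphs are Markov and faithful for this law, so they have the same d-separations.

To prove Lemma A3, we first cancel the factors that involve only known variables. Call $v\in O$ *settled* in a model if all its parents in that model are known. Define
$$F=\prod_{v\text{ settled in }\mathcal G}P(v\mid\mathrm{Pa}(v)),$$
and define $F'$ likewise. Let $B$ be the set of known variables that share a family with a hidden variable in at least one model. Let
$$\mathcal L=\{\mathrm{fa}(v):v\in U\cup B\}\cup\{\mathrm{fa}'(v):v\in U'\cup B\}.$$

**Lemma A4 (Cancellation).**

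*(a) A hidden variable of one model has at most $\delta$ known children that are settled in the other.*

*(b) $F'/F$ is a product of positive functions, each depending only on the known variables of one member of $\mathcal L$.*

*Proof.* (a) Let $u\in U$. Among its known children that are settled in $\mathcal G'$, let $b$ be last in a topological order of $\mathcal G'$. Suppose another such child $a$ is not in $\mathrm{Pa}'(b)$. Then $a$ and $b$ are independent given $\mathrm{Pa}'(b)\subseteq O$. But the path $a\leftarrow u\to b$ in $\mathcal G$ is open given this set, contradicting faithfulness. So all these children lie in $\mathrm{fa}'(b)$. The case of $U'$ is symmetric.

(b) For $S\subseteq O$, put $J_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log P_T$, where $P_T$ is the marginal mass function of $T$. This is a function of the variables in $S$, and it is the same in both models. For settled $v$, Möbius inversion gives
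$$\log P(v\mid\mathrm{Pa}(v))=\sum_{S:\ v\in S\subseteq\mathrm{fa}(v)}J_S.$$
By acyclicity, no set $S$ occurs for two different $v$. Let $\mathcal S$ be the collection of sets that occur, and define $\mathcal S'$ likewise. Then $\log F=\sum_{S\in\mathcal S}J_S$ and $\log F'=\sum_{S\in\mathcal S'}J_S$.

By symmetry, it suffices to show that each $S\in\mathcal S\setminus\mathcal S'$ is contained in $B$. Indeed, $v\in S\subseteq\mathrm{fa}(v)$ then implies $\mathrm{fa}(v)\in\mathcal L$.

Fix such $S$ and $v$. Let $b$ be the last element of $S$ in a topological order of $\mathcal G'$. Let $A$ consist of $S$ and its ancestors in $\mathcal G'$. The *moral graph* on $A$ joins two variables if they lie in $\mathrm{fa}'(t)$ for some $t\in A$. Since $b$ has no child in $A$, its neighbours in this graph are its parents.

Take $a\in S\setminus\{b\}$ and put $T=(A\cap O)\setminus\{a,b\}$. In $\mathcal G$, either $a$ and $b$ are adjacent, or they are both parents of $v\in T$. By faithfulness they are dependent given $T$. Hence they are d-connected given $T$ in $\mathcal G'$.

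The moralization criterion [22] states that d-separation of $a$ and $b$ by $T$ is equivalent to separation by $T$ in the moral graph on the ancestral closure of $\{a,b\}\cup T$. That closure is $A$. So the moral graph contains a path from $a$ to $b$ whose interior vertices are all hidden.

If $b$ were settled in $\mathcal G'$, every such path would be a single edge. This would give $S\subseteq\mathrm{fa}'(b)$ and $S\in\mathcal S'$, a contradiction. So $b$ has a hidden parent in $\mathcal G'$, and all known members of $\mathrm{fa}'(b)$ lie in $B$. Any other $a\in S$ is adjacent to a hidden variable on its path, so it too lies in $B$. ∎

### Proof of Lemma A3

For a known variable $x$, put $N(x)=\mathrm{bl}(x)\cap U$ and $N'(x)=\mathrm{bl}'(x)\cap U'$. The children, blanket and overlap of a hidden variable are always taken in its own model.

**Step 1: many usable children.** Let $n=|U|+|U'|$. Let $W$ be the total number of edges leaving hidden variables in the two models, so $W\ge200\delta^4n$. Let $Y$ be the set of known variables with a hidden parent in at least one model.

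Counting edges at their heads gives $W\le\Delta n+2\Delta|Y|$. Since $\Delta n\le W/\delta$,
$$|Y|\ge\frac W{2\delta}\ge100\,\delta^3n.\tag{5}$$

Remove three kinds of variables from $Y$.

1. Remove the parents of hidden variables, and the variables that have a hidden parent in only one model. By Lemma A4(a) and (5), there are at most $(\Delta+\delta)n\le|Y|/8$ of these.
2. Remove the remaining variables that are not responsive in both models. Each is a non-responsive child of a hidden variable in some model. There are at most $W/(16\delta)\le|Y|/8$ of these.
3. Remove the remaining $x$ with $|N(x)|+|N'(x)|>\delta^2$.

To count the third kind, note that $x$ has no hidden child. Any family containing $x$ and a hidden variable is therefore the family of some $y\in Y$. The two models have at most $2|Y|$ such families. Each contains at most $\delta^2/4$ pairs of a known and a hidden variable. So $\sum_x(|N(x)|+|N'(x)|)\le\delta^2|Y|/2$ over the variables surviving the first two removals, and at most $|Y|/2$ of them are removed.

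The remaining set $Y_0$ has at least $|Y|/4$ elements.

**Step 2: a common independent set.** At most $n+2|Y|\le3|Y|$ families contain a hidden variable, and each has at most $\Delta$ known members. Hence $|B|\le3\Delta|Y|$ and $|\mathcal L|\le n+2|B|\le6\delta|Y|$.

Join two elements of $Y_0$ if they lie in a common member of $\mathcal L$. This graph has at most $3\delta^3|Y|$ edges, so its average degree is at most $24\delta^3$. By Turán's bound [21], a graph with $p$ vertices and average degree $d$ has an independent set of size at least $p/(d+1)$. We obtain an independent set $I$ with
$$|I|\ge\frac{|Y|}{100\delta^3}\ge\frac W{200\delta^4}\ge\sum_{u\text{ hidden}}\big(m_*+\lambda(u)\big).\tag{6}$$

While some hidden $u$, in either model, has $0<|I\cap\mathrm{bl}(u)|<m_*+\lambda(u)$, delete $I\cap\mathrm{bl}(u)$ from $I$. Each $u$ causes at most one deletion. By (6), the final set $I$ is non-empty.

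Put $H=\bigcup_{x\in I}N(x)$ and $H'=\bigcup_{x\in I}N'(x)$. Both are non-empty. The stopping rule and the definition of overlap give
$$\big|(I\cap\mathrm{bl}(u))\setminus\mathrm{bl}(v)\big|\ge m_*>\Delta\qquad(u\in H,\ v\in V\setminus\{u\}),\tag{7}$$
and the same holds in the second model.

**Step 3: two flat models.** Put $Q=P/F$ and $Q'=P'/F=(P'/F')(F'/F)$. By Lemma A4(b), both are products of positive factors, each supported in one member of $\mathcal L$. No factor involves two elements of $I$.

Fix a value $o$ of $O\setminus I$. For $x\in I$, let $q_x$ be the product of the factors of $Q$ that involve $x$, normalized to a probability vector in $x$. It depends on hidden variables only through $N(x)$. Define $q'_x$ likewise. Summing out the hidden variables and using $P_O=P'_O$ gives
$$\sum_{h\in\Omega_H}w(o,h)\bigotimes_{x\in I}q_x(\cdot\mid o,h)=\sum_{h'\in\Omega_{H'}}w'(o,h')\bigotimes_{x\in I}q'_x(\cdot\mid o,h'),\tag{8}$$
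with positive weights. The term indexed by $h$ is $P(I=\cdot,\,o,h)/F$, and similarly on the right.

Also fix values of $I\setminus\{x\}$. As functions of $x$, the full conditional laws satisfy
$$P(x\mid\text{rest})\propto F\,q_x(x\mid o,h),\qquad P'(x\mid\text{rest})\propto F\,q'_x(x\mid o,h'),\tag{9}$$
with the same positive function $F$ in both. The variable $x$ is responsive and all its children are known. So (9) shows that $q_x(\cdot\mid o,h)$ is injective in $h_{N(x)}$. The same holds for $q'_x$.

After normalization, both sides of (8) are therefore non-degenerate flat models. Each child has at most $\delta^2$ parents, with at most $K^{\delta^2}$ joint states. By (7), every latent variable has at least $m_*$ children, and the non-subset condition holds.

Theorem 4.4 gives a bijection $u\mapsto u'$ with $I\cap\mathrm{bl}(u)=I\cap\mathrm{bl}'(u')$. These sets are distinct for distinct $u$, so the bijection does not depend on $o$. The theorem also gives bijections $\sigma_{u,o}:\Omega_u\to\Omega_{u'}$ whose product $\sigma_o$ satisfies
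$$w(o,h)=w'(o,\sigma_oh),\qquad q_x(\cdot\mid o,h)=q'_x(\cdot\mid o,\sigma_oh).\tag{10}$$

**Step 4: the labels do not depend on $o$.** Fix $u\in H$, and let $o$ and $\tilde o$ differ only at $t\in O\setminus I$. By (7), some $x\in I\cap\mathrm{bl}(u)$ lies neither in $\mathrm{bl}(t)$ nor in $\mathrm{Pa}'(t)$. Fix $h$ and the values of $I\setminus\{x\}$.

Since $t\notin\mathrm{bl}(x)$, the full conditional law of $x$ under $P$ is the same at $(o,h)$ and at $(\tilde o,h)$. By (9) and (10), its full conditional law under $P'$ is the same at $(o,\sigma_oh)$ and at $(\tilde o,\sigma_{\tilde o}h)$.

These two configurations agree on $\mathrm{Ch}'(x)$, which is contained in $O\setminus\{t\}$. By responsiveness they agree on all of $\mathrm{bl}'(x)$, which contains $u'$. Hence $\sigma_{u,o}(h_u)=\sigma_{u,\tilde o}(h_u)$.

Changing one coordinate at a time shows that $\sigma_{u,o}$ is a single bijection $\sigma_u$. Multiplying the matched terms of (8) by $F$ now shows that $(O,H)$ and $(O,H')$ have the same law under the relabelings $\sigma_u$. Marginalizing to any one $u\in H$ proves the lemma. ∎

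## A3 Proofs for the Examples

We use Meek's theorem [23]: for a fixed DAG and fixed finite state spaces, the unfaithful tables lie in a proper algebraic subset.

**Almost all tables are responsive.** Fix $v$ and configurations $a\ne\tilde a$ as in Definition 4.6. Equality of the two conditional laws is a system of polynomial equations in the tables. It suffices to find positive tables that violate it. Start with uniform tables.

If $a$ and $\tilde a$ differ on a parent of $v$, perturb the column of $v$'s table selected by $a$. Otherwise they differ on another parent of some child $y$ of $v$. Then perturb the probability of $a_y$ in the column of $y$'s table selected by $a$ and one value of $v$. In either case $P(v\mid a)$ is not uniform, while $P(v\mid\tilde a)$ is. ∎

**Proof of Proposition 5.1.** Consider the tree with edges $z_1\to z_2$, $z_1\to d_1,d_2$ and $z_2\to d_3,d_4$. Give $z_1$ four states and $z_2$ five states. For now, let each $d_i$ be binary.

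The observed law is $A\Pi B^\top$. Here $\Pi$ is the joint table of $(z_1,z_2)$, while $A$ and $B$ are the conditional tables of $(d_1,d_2)$ and $(d_3,d_4)$. Call a parameter *good* if it satisfies Condition 4.1 and both $A$ and $B$ have rank four. The good parameters form an open dense set.

Their image is open in the simplex of laws on four bits, because for fixed $A,B$ the map $\Pi\mapsto A\Pi B^\top$ is linear, surjective and preserves total mass. The image is also dense. Indeed, every law on four bits is attained at a boundary parameter, where $z_1$ copies $(d_1,d_2)$ and $z_2$ copies $(d_3,d_4)$.

The same holds for the tree with $d_2$ and $d_3$ exchanged. Two open dense sets intersect, so some law has a good parameter in both trees. In both models, append an independent uniform ternary coordinate to each $d_i$. This preserves Condition 4.1 and the equality of the observed laws.

Each $d_i$ now has six states. A latent variable with $k\le5$ states has two pure children, each with at least $k+1$ states, so it is an atomic cover in the sense of [1]. There are no triangles or colliders. Giving each $d_i$ its own continuous measurement, as in [1], leaves no twins, and splitting a variable into two with identical neighbours would create twins. The merging operation requires equal cardinalities, so it does nothing. The trees are not Markov equivalent under any relabeling of the latent variables, since $d_1$ and $d_2$ share a neighbour in only one of them. ∎

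**Proof of Proposition 5.2.** Take $\Delta$ independent uniform latent variables with $K$ states each. Label them by distinct binary strings of length $r=\lceil\log_2\Delta\rceil$. For each position and each bit value, add a non-degenerate binary child of the variables whose labels have that value there. These $2r$ children ensure the non-subset condition.

Add $n=\lfloor R/(4\Delta^2)\rfloor-1$ binary children of all the latent variables, with a common success probability $f(h)$. Let $f$ range over a small open ball in $(0,1)^R$ on which its entries are distinct and keep the same order. All these models are non-degenerate. Different $f$ have different sets of values, so they give inequivalent models.

The last $n$ children are exchangeable. The observed law is therefore determined by $(n+1)4^r<R$ continuous functions of $f$. By invariance of domain, no continuous map from an open subset of $\mathbb R^R$ to a Euclidean space of lower dimension is injective. ∎

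**Proof of Proposition 5.3.** Take a model with all variables binary that satisfies Condition 4.1. Let $P_0$ be the law of $(d_1,\dots,d_n)$ given $z=0$, and put
$$\varphi_i(d_i)=\mathbb E_0[d_n\mid d_i]-\mathbb E_0[d_n].$$
The binary transition tables have distinct columns and are therefore invertible. So no $\varphi_i$ is constant.

Replace the state $0$ by two states $\pm$, each with half its weight and with conditional laws $P_\pm=P_0\cdot(1\pm\varepsilon\varphi_n)$. The observed law is unchanged. Each $P_\pm$ is a Markov chain with initial law $P_0(d_1)(1\pm\varepsilon\varphi_1(d_1))$ and transitions
$$P_\pm(d_{i+1}\mid d_i)=P_0(d_{i+1}\mid d_i)\,\frac{1\pm\varepsilon\varphi_{i+1}(d_{i+1})}{1\pm\varepsilon\varphi_i(d_i)}.$$

For small $\varepsilon>0$, the corresponding $+$ and $-$ columns differ, because no $\varphi_i$ is constant. All other pairs of columns already differ at $\varepsilon=0$. At $\varepsilon=0$ the model only duplicates a state, which changes no conditional independence. Positivity and the finitely many dependences required by faithfulness persist for small $\varepsilon$. Thus the ternary model also satisfies Condition 4.1. ∎
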